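# The Most Probable Transition Pathway under State-Dependent Delay: Onsager–Machlup Functional and a Sharp Existence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Delays are common in gene regulation, and they often depend on the state of the system. This paper studies the most probable transition pathway for stochastic equations with additive noise, a bounded smooth drift, and finitely many distinct delays. The delays are smooth functions of the present state, bounded away from zero and shorter than the transition time. First, we derive the Onsager–Machlup action functional along piecewise smooth paths. It contains a term in the delayed velocity. Next, we prove that a most probable transition pathway exists if and only if the coefficients of this term vanish identically. Otherwise the action is unbounded below, and the best tubes of radius $\delta$ develop jumps and beat every fixed path by a factor $e^{c/\delta}$. For one delay we identify the exact exponential rate. Finally, for small noise intensity $\varepsilon$ and $\delta\ll\varepsilon$, we show that this mechanism overtakes the Freidlin–Wentzell action at the radius $\delta\sim\varepsilon^4$. The criterion is applied to the lactose operon model.

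## 1 Introduction

Noise can carry a dynamical system from one metastable state to another, and one would like to know which route it prefers. The Onsager–Machlup theory compares routes through the probabilities of thin tubes around them. This yields an action functional, whose minimizer is called the most probable transition pathway. Guo, Gao, Zhang, Han and Duan [1] compute this minimizer by reinforcement learning. Their biological example is the lactose operon model of [2], which contains transcription and translation delays, and they use for it the functional of a diffusion without memory. This raises two questions. What is the correct functional for a system with delays? Does such a system have a most probable pathway at all?

The theory without delay is well developed. Onsager and Machlup [3] treat linear systems, Dürr and Bach [4] and Fujita and Kotani [5] treat nonlinear diffusions, and Shepp and Zeitouni [6] allow all reference paths of finite energy. More recently, Wu et al. [7] consider degenerate multiplicative noise, and Chao and Wei [8] consider McKean–Vlasov equations. Dashti et al. [9] and Lambley [10] relate minimizers to most probable small balls for measures with a sufficiently regular density with respect to a Gaussian measure. Lambley and Sullivan [11] construct measures for which modes fail to exist.

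For delay equations, transitions have mainly been studied in the small noise limit. Schwartz et al. [12] derive variational equations for switching paths, Azencott et al. [13] compute optimal paths for Gaussian delay equations, and Lipshutz [14] proves exit time asymptotics. In these works the delay does not depend on the state. State-dependent delays have a large deterministic theory [15], and Gedeon et al. [16] study them, in threshold form, in operon models. To our knowledge, no Onsager–Machlup functional has been derived for a state-dependent delay. The difficulty is that the drift evaluates a path of Brownian regularity at a random time, so it is not a locally Lipschitz functional of the path.

We answer both questions under Assumption 2.1, which requires bounded smooth coefficients and distinct positive delays $\tau_j(X(t))<T$. The noise is additive. Let $b(x,y_1,\dots,y_m)$ be the drift, where $y_j$ is the $j$-th delayed state, and put

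$$\kappa_j(x,y)=\nabla_{y_j}\big(\nabla\tau_j(x)\cdot b(x,y)\big).\tag{1.1}$$

Our contributions are as follows.

- We derive the Onsager–Machlup functional along piecewise $C^1$ paths. Each delay adds the product of $\kappa_j$ with the delayed velocity (Theorem 4.1). For constant delays we recover the expected formula.
- We prove that a most probable transition pathway exists **if and only if** every $\kappa_j$ vanishes identically (Theorem 4.2). An arbitrarily weak dependence of a delay on the state can therefore destroy it.
- For one delay, we find the variational problem that replaces least action. It selects the times and the profiles of jumps (Theorem 4.4).
- As the noise intensity $\varepsilon$ tends to zero, the best tubes follow Freidlin–Wentzell minimizers if $\varepsilon^4\ll\delta\ll\varepsilon$. If $\delta\ll\varepsilon^4$ and some $\kappa_j\not\equiv0$, they cannot accumulate at any path whose delayed times are strictly increasing (Theorem 4.5).

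Section 2 sets up the problem. Section 3 proves tube estimates that are uniform in the center of the tube. Section 4 contains the four theorems, Section 5 gives two examples, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Mathematical Setup

We study the equation in $\mathbb R^d$

$$\begin{cases}dX(t)=b\big(X(t),X(t-\tau_1(X(t))),\dots,X(t-\tau_m(X(t)))\big)\,dt+\varepsilon\,dB(t),& 0\le t\le T,\\ X(t)=\chi(t),& t\le0,\end{cases}\tag{2.1}$$

where $\varepsilon>0$ and $B$ is a standard Brownian motion. The following assumption holds throughout.

**Assumption 2.1.** The functions $b,\tau_1,\dots,\tau_m$ are bounded, and their first derivatives are bounded and Lipschitz. There is $\tau_*>0$ such that
$$\tau_*\le\tau_1(x)<\dots<\tau_m(x)<T\qquad\text{for all }x.$$
The history $\chi$ is $C^1$ with bounded derivative.

By Girsanov's theorem, (2.1) has a weak solution, unique in law. Put $x_0=\chi(0)$ and $\Lambda=1+\max_j\sup|\nabla\tau_j|$. Every path starting at $x_0$ is extended to negative times by $\chi$.

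### 2.1 Most Probable Transition Pathway

Fix a target $x_1\in\mathbb R^d$. Let $\mathcal C$ be the set of continuous paths on $[0,T]$ from $x_0$ to $x_1$, with the uniform distance $\|\cdot\|_T$. Let $\mathcal H\subset\mathcal C$ consist of the absolutely continuous paths with $\dot z\in L^2$. Define

$$R_\delta(z)=\frac{\mathbb P\{\|X-z\|_T<\delta\}}{\mathbb P\{\|\varepsilon B\|_T<\delta\}},\qquad R_\delta^*=\sup_{z\in\mathcal C}R_\delta(z).$$

The function $R_\delta$ is positive, and it is lower semicontinuous by Fatou's lemma.

**Definition 2.2.** A path $z^*\in\mathcal C$ is a *most probable transition pathway* if
$$\limsup_{\delta\to0}R_\delta(z)/R_\delta(z^*)\le1\qquad\text{for every }z\in\mathcal C.$$
A path $z\in\mathcal C$ is a *nearly optimal center* at radius $\delta$ if $R_\delta(z)\ge\frac12R^*_\delta$.

The first notion is the global weak mode of [17], restricted to $\mathcal C$.

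### 2.2 Onsager–Machlup Action Functional

For a path $z$, the *delayed times* are $\theta_j^z(t)=t-\tau_j(z(t))$. For a function $\Phi(x,y_1,\dots,y_m)$, write
$$\Phi^z(t)=\Phi\big(z(t),z(\theta^z_1(t)),\dots,z(\theta^z_m(t))\big).$$
For piecewise $C^1$ paths we define

$$S(z)=\frac12\int_0^T\Big[\frac{|\dot z-b^z|^2}{\varepsilon^2}+\mathcal D^z\Big]dt,\qquad \mathcal D^z(t)=(\nabla_x\cdot b)^z(t)-\sum_{j=1}^m\kappa_j^z(t)\cdot\dot z(\theta_j^z(t)).\tag{2.2}$$

At a corner, including time $0$, $\dot z$ denotes the average of the two one-sided derivatives. If all $\kappa_j\equiv0$, then (2.2) is defined on all of $\mathcal H$.

The function $\mathcal D^z$ is the trace of the undelayed part of the linearized equation, in which the delayed velocity is familiar [15]. In the control formulation $\dot z=b^z+\varepsilon u$ of [1], the new term makes the running cost depend linearly on a past control.

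## 3 Tubes of Finite Radius

In this section, $C$ does not depend on $\varepsilon$, $\delta$ or the paths.

### 3.1 Definition

A path $\varphi$ determines the vector field
$$f^\varphi(t,x)=b\big(x,\varphi(t-\tau_1(x)),\dots,\varphi(t-\tau_m(x))\big).$$
It involves $\varphi$ only up to time $t-\tau_*$, and the drift in (2.1) is $f^X(t,X(t))$.

Let $D$ be the open unit ball. Let $\lambda<\lambda+\gamma$ be the first two Dirichlet eigenvalues of $-\frac12\Delta$ on $D$, and let $\psi>0$ be the first eigenfunction, with $\int_D\psi^2=1$. For a vector field $F$ on $D$, put
$$\langle F\rangle=\int_DF(u)\cdot\psi(u)\nabla\psi(u)\,du .$$
This vanishes for constant $F$. For Lipschitz $F$ it equals $-\frac12\int_D(\nabla\cdot F)\psi^2$, so it measures how strongly $F$ confines. Define

$$\mathcal G_\delta(z)=\int_0^T\big\langle f^z(t,z(t)+\delta\,\cdot)\big\rangle\,dt,\qquad \omega_\delta(z)=\min\Big\{1,\ \delta+\sup_{\substack{s,s'\in[0,T]\\|s-s'|\le\Lambda\delta}}|z(s)-z(s')|\Big\}.$$

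If $\|\varphi-z\|_T\le\delta$ and $|x-z(t)|\le\delta$, then

$$|f^\varphi(t,x)-f^z(t,x)|\le C\delta,\qquad |f^\varphi(t,x)-b^z(t)|\le C\omega_\delta(z).\tag{3.1}$$

In particular, $|\mathcal G_\delta(z)|\le C\omega_\delta(z)$. For piecewise $C^1$ paths $\varphi$, the chain rule gives

$$\frac1\delta\big\langle f^\varphi(t,x+\delta\,\cdot)\big\rangle=\frac12\int_D\Big[\sum_j\kappa_j\cdot\dot\varphi\big(t-\tau_j(x+\delta u)\big)-\nabla_x\cdot b\Big]\psi^2\,du,\tag{3.2}$$

where $\kappa_j$ and $\nabla_x\cdot b$ have the same arguments as $b$ in $f^\varphi(t,x+\delta u)$. Corners cause no difficulty, because the gradient of a Lipschitz function vanishes almost everywhere on each level set. If all $\kappa_j\equiv0$, then (3.2), without the sum, extends by uniform approximation to every continuous $\varphi$.

### 3.2 Confinement and Averaging

The next two lemmas concern unit noise and a radius $\varrho$ with $\varrho^2\le\tau_*/2$.

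**Lemma 3.1.** *Let $\zeta$ be a continuous path, and let*
$$dZ=\big(f(t,Z(t))+k(t)+e(t)\big)dt+dB,\qquad Z(0)=\zeta(0).$$
*Here $f$ is bounded and continuous, $k\in L^2$ is deterministic, and $e$ is a bounded nonanticipating functional of $Z$. Suppose that $|f(t,x)|\le K$ for $|x-\zeta(t)|\le\varrho$, and that $|e|\le K_0\varrho$ on the event $E=\{\|Z-\zeta\|_T<\varrho\}$. Then*
$$\log\mathbb P(E)\le-\frac{\lambda T}{\varrho^2}+\frac1\varrho\int_0^T\big\langle f(t,\zeta(t)+\varrho\,\cdot)\big\rangle dt+C(1+K^2),$$
*where $C$ depends only on $d$, $T$ and $K_0$.*

*Proof.* See Appendix A. ∎

Let $W$ be a standard Brownian motion and $Y=W/\varrho$, with $Y=0$ at negative times. Let $\mathbb P_\varrho$ be the law of $W$ conditioned on $\|W\|_T<\varrho$, with expectation $\mathbb E_\varrho$. The process $e^{\lambda t/\varrho^2}\psi(Y(t))$, killed when $Y$ leaves $D$, is a martingale, and $\psi\le\psi(0)$. Hence

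$$\mathbb P\{\|W\|_T<\varrho\}\ge e^{-\lambda T/\varrho^2}.\tag{3.3}$$

**Lemma 3.2.** *(i) Let $F_t(u)$ be a bounded, jointly measurable random vector field such that $F_t$ is determined by $W$ up to time $(t-\tau_*)^+$. If $|F|\le\eta$ on $[0,T]\times D$ whenever $\|W\|_T<\varrho$, then*
$$\mathbb E_\varrho\Big|\int_0^TF_t(Y(t))\cdot dW(t)-\frac1\varrho\int_0^T\langle F_t\rangle\,dt\Big|\le C\eta .$$

*(ii) Let $\Theta\le T$ and $q$ be deterministic Borel functions on $[0,T]\times D$, with values in $\mathbb R$ and $\mathbb R^d$ respectively, and $|q|\le1$. For every $r>0$,*
$$\Big(\mathbb E_\varrho\Big|\int_0^T\!\!\int_Dq\cdot Y(\Theta)\,du\,dt\Big|\Big)^2\le C\sup_s\operatorname{Leb}\{(t,u):|\Theta-s|\le r\}+Ce^{-\gamma r/\varrho^2}.$$

*Proof.* See Appendix B. ∎

### 3.3 A Two-Sided Estimate

**Proposition 3.3.** *Let $\delta\le1$, $(\delta/\varepsilon)^2\le\tau_*/2$ and $z\in\mathcal C$. Write $\omega=\omega_\delta(z)$ and*
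$$\mathcal E(k)=C\big(1+\varepsilon^{-2}\omega(\omega+\|k\|_2)\big).$$
*Let $h$ minimize $\|\dot h-b^z\|_2$ subject to $h(0)=x_0$ and $\|h-z\|_T\le\delta$. Then*

$$\log R_\delta(z)\le-\frac{\|k\|_2^2}{2\varepsilon^2}+\frac{\mathcal G_\delta(z)}\delta+\mathcal E(k),\qquad k=\dot h-b^z.\tag{3.4}$$

*If $z\in\mathcal H$, then*

$$\log R_\delta(z)\ge-\frac{\|k\|_2^2}{2\varepsilon^2}+\frac{\mathcal G_\delta(z)}\delta-\mathcal E(k),\qquad k=\dot z-b^z.\tag{3.5}$$

**Remark 3.4.** The use of the least energy path $h$ comes from the theory of shifted Gaussian balls [18]. The use of the Dirichlet ground state in this subject goes back to [5].

*Proof.* Put $\varrho=\delta/\varepsilon$.

**Step 1.** The path $h$ exists because the constraint set is nonempty, closed and convex. By minimality,
$$\int_0^T k\cdot(d\varphi-b^zdt)\ge\|k\|_2^2$$
for every path $\varphi$ of finite energy in the tube with $\varphi(0)=x_0$. Polygonal approximation extends this to almost every sample path in the open tube.

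Let $\mathbb P'$ be the law obtained by adding $k(t)$ to the drift in (2.1). On the tube, (3.1) gives
$$\log\frac{d\mathbb P}{d\mathbb P'}=-\frac1{\varepsilon^2}\int_0^T k\cdot\big(dX-f^X(t,X(t))dt\big)+\frac{\|k\|_2^2}{2\varepsilon^2}\le-\frac{\|k\|_2^2}{2\varepsilon^2}+\frac{C\omega\|k\|_2}{\varepsilon^2}.$$
Under $\mathbb P'$ the drift is $(f^z-b^z)+\dot h+(f^X-f^z)$. Apply Lemma 3.1 to $X/\varepsilon$ with this decomposition, with $K=C\omega/\varepsilon$ and $K_0=C$. Together with (3.3), this proves (3.4).

**Step 2.** Let $z\in\mathcal H$ and $k=\dot z-b^z$, and put
$$F_t(u)=f^{z+\delta Y}(t,z(t)+\delta u)-b^z(t).$$
Girsanov's theorem for $(X-z)/\varepsilon$ gives

$$R_\delta(z)=\mathbb E_\varrho\exp\Big(\frac1\varepsilon\int_0^T\big(F_t(Y(t))-k\big)\cdot dW-\frac1{2\varepsilon^2}\int_0^T|F_t(Y(t))-k|^2dt\Big).\tag{3.6}$$

By symmetry, $\mathbb E_\varrho\int k\cdot dW=0$. By (3.1), $|F|\le C\omega$ and $|\int\langle F_t\rangle dt-\mathcal G_\delta(z)|\le C\delta$ on the tube. Jensen's inequality and Lemma 3.2(i) now give
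$$\log R_\delta(z)\ge\frac{\mathcal G_\delta(z)}\delta-C-\frac{C\omega}\varepsilon-\frac{(\|k\|_2+C\omega)^2}{2\varepsilon^2},$$
which implies (3.5). ∎

## 4 Asymptotic Analysis

In Sections 4.1–4.3, $\varepsilon$ is fixed and constants may depend on it unless we say otherwise. Since $\omega\le1$, (3.4) gives

$$\log R_\delta(z)\le-\frac{\|\dot h\|_2^2}{4\varepsilon^2}+\frac{\mathcal G_\delta(z)}\delta+C\le\frac{C\,\omega_\delta(z)}\delta .\tag{4.1}$$

### 4.1 The Action Functional

**Theorem 4.1 (Onsager–Machlup functional).** *Suppose either that $z\in\mathcal C$ is piecewise $C^1$, or that all $\kappa_j\equiv0$ and $z\in\mathcal H$. Then*
$$\lim_{\delta\to0}R_\delta(z)=e^{-S(z)}.$$

No monotonicity of the delayed times is required.

*Proof.* We use the notation of (3.6).

**Step 1.** By (3.2) and dominated convergence,

$$\mathcal G_\delta(z)/\delta\longrightarrow-\frac12\int_0^T\mathcal D^z\,dt.\tag{4.2}$$

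Only the times $t$ for which $\theta_j^z(t)$ is a corner need comment. If $\nabla\tau_j(z(t))=0$, the $j$-th term tends to zero. Otherwise the two one-sided derivatives appear on the two half-balls $\pm\nabla\tau_j(z(t))\cdot u>0$, which have equal weight.

**Step 2.** We claim that $\delta^{-1}\int\langle F_t\rangle dt$ has the same limit in $\mathbb P_\varrho$-probability. If all $\kappa_j\equiv0$, this follows from (3.2) with $\varphi=z+\delta Y$.

Let $z$ be piecewise $C^1$, and put $\Theta_j(t,u)=t-\tau_j(z(t)+\delta u)$. Taylor's formula in the delayed variables gives
$$\frac1\delta\int_0^T\langle F_t\rangle dt=\frac{\mathcal G_\delta(z)}\delta+\sum_j\int_0^T\!\!\int_Dq_j\cdot Y(\Theta_j)\,du\,dt+O(\delta),$$
where the $q_j(t,u)$ are deterministic and uniformly bounded. By Lemma 3.2(ii), it suffices to show that

$$\sup_s\operatorname{Leb}\{|\Theta_j-s|\le\delta^{3/2}\}\longrightarrow0.\tag{4.3}$$

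Let $\ell=1+\sup|\dot z|$. Divide $[0,T]$ into finitely many intervals, on each of which either $|\nabla\tau_j(z(t))|\le1/(3\ell)$ throughout or $|\nabla\tau_j(z(t))|\ge1/(4\ell)$ throughout. Let $\delta$ be small.

- On an interval of the first kind, $\partial_t\Theta_j\ge\frac12$. It contributes $O(\delta^{3/2})$ to (4.3).
- On an interval of the second kind, fix $t$. The derivative of $\Theta_j$ in $u$ along the unit vector opposite to $\nabla\tau_j(z(t))$ is at least $\delta/(5\ell)$. It contributes $O(\delta^{1/2})$.

This proves the claim.

**Step 3.** Let $N=\varepsilon^{-1}\int F_t(Y(t))\cdot dW$. Since $\omega_\delta(z)\to0$, Step 2 and Lemma 3.2(i) show that $N\to-\frac12\int\mathcal D^z$ in probability.

For real $c$, apply Lemma 3.1 to the drift $cF_t(Y(t))/\varepsilon$, with $\zeta=0$ and
$$f(t,x)=c\big(f^z(t,z(t)+\varepsilon x)-b^z(t)\big)/\varepsilon.$$
The remainder is $O(\varrho)$ on the tube by (3.1). Girsanov's theorem and (3.3) give
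$$\mathbb E_\varrho e^{cN}\le C_c\exp\big(c\,\mathcal G_\delta(z)/\delta\big),$$
which is bounded by (4.2).

In the same way, Lemma 3.1 with $f=e=0$ gives $\mathbb E_\varrho\exp(\int l\cdot dW)\le C\exp(\frac12\|l\|_2^2)$ for all $l\in L^2$. Consequently $\mathbb E_\varrho|\int l\cdot dW|\le C\|l\|_2$. For smooth $l$, the integral is $O(\varrho)$ on the tube. By density, $\int k\cdot dW\to0$ in probability.

Thus the exponent in (3.6) tends to $-S(z)$ in probability, and its exponential is bounded in $L^2(\mathbb P_\varrho)$. The theorem follows. ∎

### 4.2 Existence of the Most Probable Transition Pathway

Let $\mathcal U$ be the open set of paths $z\in\mathcal C$ such that $\kappa_j^z(t)\ne0$ and $\theta_j^z(t)>0$ for some $j$ and $t$.

**Theorem 4.2 (Existence criterion).** *A most probable transition pathway exists if and only if $\kappa_1\equiv\dots\equiv\kappa_m\equiv0$. More precisely:*

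*(a) If all $\kappa_j\equiv0$, then $S$ attains its minimum on $\mathcal H$, its minimizers are exactly the most probable transition pathways, and $R^*_\delta$ stays bounded as $\delta\to0$.*

*(b) Otherwise $\mathcal U\ne\emptyset$. In every nonempty open set $O\subset\mathcal U$, the infimum of $S$ over piecewise $C^1$ paths is $-\infty$. Moreover, for every $z^*\in\mathcal C$ there is $z\in O$ with*
$$\limsup_{\delta\to0}R_\delta(z)/R_\delta(z^*)=\infty .$$

*(c) In the situation of (b), there are $c,C>0$ such that, for small $\delta$,*
$$e^{c/\delta}\le R_\delta^*\le e^{C/\delta},$$
*and every nearly optimal center moves a distance at least $c$ within some time interval of length $\Lambda\delta$. For each fixed $z\in\mathcal C$, in contrast, $R_\delta(z)\le e^{o(1/\delta)}$.*

**Remark 4.3.** The mechanism is as follows. A path can move so that its delay grows at unit speed, and then it keeps reading one past instant $s_0$. If the path is steep at $s_0$, a small present deviation changes the delayed state considerably, and this can produce a strong restoring force. A ramp of height $a$ and duration $\delta$ costs an action of order $a^2/(\varepsilon^2\delta)$, while the restoring force gains an amount of order $a/\delta$. For small $a$, the gain is larger.

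*Proof.* **Step 1. Vanishing coefficients.** Suppose all $\kappa_j\equiv0$. By (3.2), $|\mathcal G_\delta|\le C\delta$ on $\mathcal C$, so (4.1) bounds $R_\delta^*$.

If $z\notin\mathcal H$, the paths $h$ converge uniformly to $z$ as $\delta\to0$. Hence $\|\dot h\|_2\to\infty$ and $R_\delta(z)\to0$. Setting $S=+\infty$ outside $\mathcal H$, we obtain from Theorem 4.1 that $R_\delta\to e^{-S}$ pointwise on $\mathcal C$.

The functions $b^z$ and $(\nabla_x\cdot b)^z$ are bounded and depend continuously on $z\in\mathcal C$. So $S$ is coercive and weakly lower semicontinuous on $\mathcal H$, and it attains its minimum. This proves (a).

**Step 2. Freezing a delayed time.** Suppose $\kappa_i(x,y)\ne0$, and take $t_0\in(\tau_m(x),T)$. The times $t_0-\tau_j(x)$ are distinct and lie in $(0,t_0)$. Any path in $\mathcal C$ that takes the values $y_j$ at these times and the value $x$ at $t_0$ belongs to $\mathcal U$.

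Call a piecewise $C^1$ path $z\in\mathcal C$ *resonant* at $s_0\in(0,T)$ if
$$v:=\sum_j\int_{\{t:\,\theta_j^z(t)=s_0\}}\kappa_j^z(t)\,dt\ne0 .$$
We show that $O$ contains a resonant path.

By approximation, $O$ contains a polygonal path $\tilde z$ that equals a constant $x$ near some $t_0\in(0,T)$, with $\kappa_i^{\tilde z}(t_0)\neq0$ and $s_0:=t_0-\tau_i(x)>0$ for some $i$. Only countably many values are taken by some $\theta_j^{\tilde z}$ on a set of positive measure. Moving $t_0$ slightly, we may assume that $s_0$ is not one of them.

Since $\nabla\tau_i(x)\ne0$, there is a $C^1$ curve $\zeta$ near $t_0$ with $\zeta(t_0)=x$ and $\tau_i(\zeta(t))=t-s_0$. Replace $\tilde z$ by $\zeta$ on $[t_0,t_0+\sigma]$, and return linearly to $x$ during a further time $\sigma^2$. On the first interval, $\theta_i=s_0$ and $\theta_j\ne s_0$ for $j\ne i$. Therefore
$$v=\sigma\big(\kappa_i^{\tilde z}(t_0)+o(1)\big)\qquad\text{as }\sigma\to0.$$
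For small $\sigma$, the new path is resonant and lies in $O$.

**Step 3. Inserting a ramp.** Let $z$ be resonant at $s_0$. Choose $w\in C_c^1(\mathbb R;\mathbb R^d)$ with $w(r)=rv$ for $|r|\le\Lambda$. For $0<a\le1$ and small $\delta$, define a path in $\mathcal C$ by
$$z^{a,\delta}(t)=z(t)+a\,w\big((t-s_0)/\delta\big).$$
We compute $\mathcal G_\delta(z^{a,\delta})/\delta$ from (3.2). The terms containing $\dot z$ or $\nabla_x\cdot b$ are $O(1)$.

The $j$-th term containing $(a/\delta)\dot w$ vanishes unless the delayed time is within $C\delta$ of $s_0$. In that case $t\ge s_0+\tau_*-C\delta$, so $z^{a,\delta}(t)=z(t)$ and $|\theta_j^z(t)-s_0|\le C\delta$. The times with $0<|\theta_j^z(t)-s_0|\le C\delta$ have measure $o(1)$. When $\theta_j^z(t)=s_0$, we have $\dot w=v$ for all $u\in D$, and $\kappa_j=\kappa_j^z(t)+O(a+\delta)$. Thus, uniformly in $a$,

$$\frac{\mathcal G_\delta(z^{a,\delta})}\delta=\frac a\delta\Big(\frac{|v|^2}2+O(a)+o(1)\Big)+O(1).\tag{4.4}$$

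Also $\|\dot z^{a,\delta}\|_2^2\le C(1+a^2/\delta)$. Now (3.5) gives

$$\log R_\delta(z^{a,\delta})\ge\frac a\delta\Big(\frac{|v|^2}2-Ca(1+\varepsilon^{-2})-o(1)\Big)-C(1+\varepsilon^{-2}),\tag{4.5}$$

where $C$ and the term $o(1)$ depend on $z$ and $w$, but not on $a$ or $\varepsilon$.

A small fixed $a$ in (4.5) gives $R^*_\delta\ge e^{c/\delta}$. The other assertions of (c) follow from (4.1): a nearly optimal center must have $\omega_\delta$ bounded below, whereas $\omega_\delta(z)\to0$ for fixed $z$.

The argument for (4.4), with $u=0$, gives the same expansion for $-\frac12\int\mathcal D^{z^{a,\delta}}dt$. Take $a=\sqrt\delta$. Then $z^{a,\delta}\to z$ uniformly, the energy stays bounded, and $S(z^{a,\delta})\to-\infty$. This proves the first assertion about $O$ in (b).

**Step 4. Beating a given path.** For small $\delta$, the ramp does not change the level sets $\{\theta_j=s_0\}$, and it changes $v$ by $O(a)$. So $z^{a,\delta}$ is again resonant when $a$ and $\delta$ are small.

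Fix $z^*\in\mathcal C$. Start with a closed ball $O_0\subset O$ centered at a resonant path $z_0$. Suppose that $O_{n-1}$ is a closed ball with resonant center $z_{n-1}$. Choose $a$ so small that, for all small $\delta$, the path $z_{n-1}^{a,\delta}$ is resonant, lies in the interior of $O_{n-1}$, and satisfies $\log R_\delta\ge c_n/\delta$ for some $c_n>0$.

Since $R_\delta(z^*)\le e^{o(1/\delta)}$, there is such a $\delta_n<1/n$ for which $z_n=z_{n-1}^{a,\delta_n}$ satisfies
$$R_{\delta_n}(z_n)>n\,R_{\delta_n}(z^*).$$
By lower semicontinuity, this inequality persists on a closed ball $O_n\subset O_{n-1}$ centered at $z_n$, of radius less than $1/n$. The common point of these balls is the path required in (b). In particular, no $z^*$ satisfies Definition 2.2. ∎

### 4.3 The Variational Problem for Jumps

Let $m=1$ and $\tau=\tau_1$. A *profile* is an absolutely continuous map $w:\mathbb R\to\mathbb R^d$ whose derivative is square integrable and compactly supported. Define

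$$G(x,w)=\sup_{r\in\mathbb R}\int_Db\big(x,w(r-\nabla\tau(x)\cdot u)\big)\cdot\psi\nabla\psi\,du,\qquad g_w(\ell)=\sup_{x:\,\tau(x)=\ell}G(x,w),$$

with $g_w(\ell)=0$ if $\tau$ does not take the value $\ell$. Taking $r$ large shows that $G\ge0$. The number $g_w(\ell)$ is the best confinement available at a time $\ell$ after a jump with profile $w$.

**Theorem 4.4 (Exact rate).** *For $m=1$,*

$$\lim_{\delta\to0}\delta\log R_\delta^*=\Gamma:=\sup\Big\{\int_0^T\max_{i\le n}g_{w_i}(t-s_i)\,dt-\frac1{2\varepsilon^2}\sum_{i=1}^n\|\dot w_i\|_2^2\Big\},$$

*where the supremum is over $n\ge1$, times $s_i\in[0,T]$ and profiles $w_i$. The constant $\Gamma$ is finite and nonnegative, does not depend on $\chi$ or $x_1$, and is positive exactly when $\kappa_1\not\equiv0$.*

*Proof.* Since $b$ is bounded and constant profiles are allowed, $0\le\Gamma<\infty$. The criterion for positivity follows from Theorem 4.2 once the limit is proved.

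**Step 1. Continuity.** Suppose $\|\dot w\|_2\le K$. Then $w$ is $\frac12$-Hölder, so
$$G(x,w)\le C_K|\nabla\tau(x)|^{1/2},\qquad |G(x,w)-G(x',w)|\le C_K|x-x'|^{1/2}.$$
We claim that

$$|g_w(\ell)-g_w(\ell')|\le C_K|\ell-\ell'|^{1/4}.\tag{4.6}$$

Let $\sigma=|\ell-\ell'|$, $\tau(x)=\ell$ and $C_1=1+\operatorname{Lip}(\nabla\tau)$. If $|\nabla\tau(x)|\le C_1\sqrt\sigma$, then $G(x,w)\le C_K\sigma^{1/4}$. Otherwise, moving a distance $\sqrt\sigma$ along $\pm\nabla\tau(x)$ changes $\tau$ by at least $\sigma$ in the corresponding direction. There is then $x'$ with $\tau(x')=\ell'$ and $|x-x'|\le\sqrt\sigma$. In both cases $G(x,w)\le g_w(\ell')+C_K\sigma^{1/4}$, which proves (4.6).

**Step 2. Upper bound.** It suffices to consider $z\in\mathcal C$ with $R_\delta(z)\ge1$. By (4.1), $\delta\|\dot h\|_2^2\le K^2$ for a constant $K$.

Let $H(r)=h(\delta r)$ on $[0,T/\delta]$, extended by constants. Then $\|\dot H\|_2^2=\delta\|\dot h\|_2^2$, and (3.4) becomes

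$$\delta\log R_\delta(z)\le\mathcal G_\delta(z)-\frac{\|\dot H\|_2^2}{2\varepsilon^2}+C\sqrt\delta.\tag{4.7}$$

Write $\theta=\theta_1^z$. We have $\|h-z\|_T\le\delta$, and $h$ changes by $O(\sqrt\delta)$ over a time $O(\delta^2)$. Linearizing $\tau$ therefore gives

$$\big\langle f^z(t,z(t)+\delta\,\cdot)\big\rangle=\int_Db\big(z(t),H(\theta(t)/\delta-\nabla\tau(z(t))\cdot u)\big)\cdot\psi\nabla\psi\,du+O(\sqrt\delta).\tag{4.8}$$

This remains true when negative times are read, because $\chi$ is Lipschitz and $\langle\cdot\rangle$ vanishes on constants.

Fix $\eta>0$ and divide $\mathbb R$ into closed cells of length $2\Lambda$. At most $K^2/\eta^2$ cells have $\int_{\rm cell}|\dot H|^2>\eta^2$. Let $J_1,\dots,J_n$ be the components of the union of these cells and their neighbors. Each has length at most $6\Lambda K^2/\eta^2$. Let $w_i$ equal $H$ on $J_i$ and be constant on either side, and choose $s_i\in[0,T]\cap\delta J_i$. If there is no such cell, use one constant profile. Then $\sum_i\|\dot w_i\|_2^2\le\|\dot H\|_2^2$.

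The integral in (4.8) reads $H$ on a window of length $2\Lambda$ centered at $\theta(t)/\delta$. If the window is contained in no $J_i$, then $H$ oscillates by at most $C\eta$ on it, and the integral is at most $C\eta$. If it is contained in $J_i$, the integral is at most
$$G(z(t),w_i)\le g_{w_i}(t-\theta(t))\le g_{w_i}(t-s_i)+C_\eta\delta^{1/4},$$
by (4.6). Hence (4.7) gives
$$\delta\log R_\delta(z)\le\Gamma+C\eta+C_\eta\delta^{1/4},$$
uniformly in $z$. Let $\delta\to0$ and then $\eta\to0$.

**Step 3. Lower bound.** Fix $(s_i,w_i)_{i\le n}$ and $\eta>0$. By (4.6), we may assume that the $s_i$ are distinct and lie in $(0,T)$. The function $g(t)=\max_ig_{w_i}(t-s_i)$ is continuous.

If $g(t_0)>\eta$, there are $i$, $r$ and $x$ with $\tau(x)=t_0-s_i$ for which the integral defining $G(x,w_i)$ exceeds $g(t_0)-\eta>0$. This forces $\nabla\tau(x)\ne0$. So near $t_0$ there is a $C^1$ curve $\zeta$ with

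$$\tau(\zeta(t))=t-s_i,\qquad\int_Db\big(\zeta(t),w_i(r-\nabla\tau(\zeta(t))\cdot u)\big)\cdot\psi\nabla\psi\,du>g(t)-\eta.\tag{4.9}$$

Cover $\{g>\eta\}$, up to measure $\eta$, by finitely many disjoint closed intervals in $(0,T)\setminus\{s_1,\dots,s_n\}$, each having data $(i,r,\zeta)$ that satisfy (4.9) on a neighborhood. Define $z_\delta\in\mathcal C$ as follows.

- On each of these intervals, $z_\delta(t)=\zeta(t-\delta r)$. The delayed time is then exactly $s_i+\delta r$.
- On small fixed neighborhoods of the $s_i$, of total length at most $\eta$, $z_\delta(t)=w_i((t-s_i)/\delta)$.
- Elsewhere $z_\delta=x_0$, except for linear connections on fixed intervals of total length at most $\eta$.

Outside $O(\delta)$-neighborhoods of the $s_i$, these paths are uniformly Lipschitz. Thus $\delta\|\dot z_\delta\|_2^2\to\sum_i\|\dot w_i\|_2^2$.

On the intervals of the first kind, the integrand of $\mathcal G_\delta(z_\delta)$ converges to the integral in (4.9). On the intervals where $z_\delta=x_0$, it tends to zero unless $t-\tau(x_0)$ is one of the $s_i$. It is bounded everywhere. By (3.5),
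$$\liminf_{\delta\to0}\delta\log R_\delta(z_\delta)\ge\int_0^Tg\,dt-\frac1{2\varepsilon^2}\sum_i\|\dot w_i\|_2^2-C\eta .$$
Let $\eta\to0$ and take the supremum. ∎

### 4.4 The Small Noise Limit

The Freidlin–Wentzell action is $I(z)=\frac12\|\dot z-b^z\|_2^2$. It attains its minimum on $\mathcal H$ by the argument in Step 1 of Theorem 4.2. In this subsection, constants do not depend on $\varepsilon$.

**Theorem 4.5 (Critical radius).** *Let $\varepsilon\to0$ and $\delta/\varepsilon\to0$ along a sequence, and let $z_\varepsilon$ be nearly optimal centers.*

*(a) If $\delta/\varepsilon^4\to\infty$, then $\varepsilon^2\log R^*_\delta\to-\min_{\mathcal H}I$. The sequence $z_\varepsilon$ is relatively compact in $\mathcal C$, and all its limit points minimize $I$.*

*(b) If $\delta/\varepsilon^4\to0$ and some $\kappa_j\not\equiv0$, then eventually*
$$c\,\varepsilon^2/\delta\le\log R_\delta^*\le C\varepsilon^2/\delta,$$
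*so $\varepsilon^2\log R^*_\delta\to+\infty$. For every limit point $z$ of $z_\varepsilon$ in $\mathcal C$, some $\theta_j^z$ is constant on a set of positive measure.*

*Proof.* **Step 1.** In both (3.4) and (3.5), the Cauchy–Schwarz inequality gives $\omega\le C\sqrt\delta(1+\|k\|_2)$. Hence

$$\varepsilon^2\frac{|\mathcal G_\delta|}\delta\le\frac{C\varepsilon^2}{\sqrt\delta}(1+\|k\|_2),\qquad\varepsilon^2\mathcal E(k)\le C\varepsilon^2+C\sqrt\delta\,(1+\|k\|_2)^2.\tag{4.10}$$

In case (a), both are $o(1)(1+\|k\|_2^2)$. Applying (3.5) to a minimizer of $I$ gives $\varepsilon^2\log R_\delta^*\ge-\min I-o(1)$.

Let $h_\varepsilon$ and $k_\varepsilon$ correspond to $z_\varepsilon$ in (3.4). It follows that $\limsup\frac12\|k_\varepsilon\|_2^2\le\min I$. So every subsequence has a further subsequence along which $h_\varepsilon$ converges to some $z$, weakly in $H^1$ and uniformly. Then $z_\varepsilon\to z$ and $b^{z_\varepsilon}\to b^z$ uniformly, $z\in\mathcal H$, and
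$$I(z)\le\liminf\tfrac12\|k_\varepsilon\|_2^2.$$
Thus $z$ minimizes $I$ and $\frac12\|k_\varepsilon\|_2^2\to\min I$. With (3.4), this proves (a).

**Step 2.** In case (b), take $a=a_0\varepsilon^2$ in (4.5), with $a_0$ small and fixed. Since $\varepsilon^{-2}=o(\varepsilon^2/\delta)$, this gives the lower bound. From (3.4) and (4.10), for every center,
$$\log R_\delta\le-\frac{\|k\|_2^2}{4\varepsilon^2}+\frac{C\varepsilon^2}\delta\qquad\text{and}\qquad\log R_\delta\le\frac{\mathcal G_\delta}\delta+C .$$
These give the upper bound. They also show that

$$\|\dot h_\varepsilon\|_2\le C\varepsilon^2/\sqrt\delta,\qquad\mathcal G_\delta(z_\varepsilon)\ge c\,\varepsilon^2.\tag{4.11}$$

**Step 3.** Suppose that $z_\varepsilon\to z$ along a subsequence, and that every level set of every $\theta_j^z$ is null. Put
$$n_j(s)=\operatorname{Leb}\{t:|\theta_j^{z_\varepsilon}(t)-s|\le\Lambda\delta\}.$$
The image of Lebesgue measure under $\theta_j^z$ has no atoms, and $\theta_j^{z_\varepsilon}\to\theta_j^z$ uniformly. Therefore $\sup_sn_j(s)\to0$. Since $\int n_j\,ds=2\Lambda\delta T$, we get $\|n_j\|_2=o(\sqrt\delta)$.

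The integrand of $\mathcal G_\delta(z_\varepsilon)$ is bounded by $C\delta$ plus a constant times the variation of $h_\varepsilon$ on the windows $|s-\theta_j^{z_\varepsilon}(t)|\le\Lambda\delta$. By Fubini's theorem,
$$\mathcal G_\delta(z_\varepsilon)\le C\delta+C\sum_j\int_0^T|\dot h_\varepsilon(s)|\,n_j(s)\,ds=o(\varepsilon^2).$$
This contradicts (4.11). ∎

## 5 Examples

### 5.1 A Scalar System with Linear Feedback

Consider
$$dX(t)=-\varsigma\big(X(t-\tau(X(t)))\big)\,dt+\varepsilon\,dB(t),$$
where $\varsigma(y)=y$ on $[-1,1]$, $|\varsigma'|\le1$, and Assumption 2.1 holds. Here $\kappa_1=-\tau'(x)\varsigma'(y)$. By Theorem 4.2, **a most probable transition pathway exists if and only if the delay is constant**.

The rate $\Gamma$ can be bounded explicitly. Let $p=\sup|\tau'|>0$ and $\bar L=\sup\tau-\inf\tau$. Suppose that $\tau'=p$ on an interval over which $\tau$ increases by $L$, and that $\varepsilon^2pL\le4$. Then

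$$\frac3{32}\,\varepsilon^2pL^2\le\Gamma\le\frac3{32}\,\varepsilon^2p\,\bar L\,(T-\inf\tau).$$

Indeed, $\psi(u)=\cos(\pi u/2)$ and $\int\psi^4=\frac34$. Integration by parts and the Cauchy–Schwarz inequality give $G(x,w)\le\frac14\sqrt{3p}\,\|\dot w\|_2$. Assign each time at which the maximum in Theorem 4.4 is positive to one maximizing jump. If jump $i$ receives a total time $L_i$, its gain minus its cost is at most $\frac3{32}\varepsilon^2pL_i^2$. Since $L_i\le\bar L$ and $\sum L_i\le T-\inf\tau$, the upper bound follows.

For the lower bound, take one jump at $s_1=0$ with $w(0)=0$ and
$$\dot w(r)=-\tfrac12\varepsilon^2L\cos^2\big(\pi r/(2p)\big)\,\mathbf 1_{\{|r|\le p\}}.$$

### 5.2 Lactose Operon Model

Let $M$, $E$ and $A$ be the concentrations of mRNA, $\beta$-galactosidase and allolactose. The model of [2] used in [1] has the drift

$$\begin{aligned}b_M&=\alpha_M\frac{1+K_1(e^{-\mu\tau_M}A_{\tau_M})^n}{K+K_1(e^{-\mu\tau_M}A_{\tau_M})^n}-\tilde\gamma_MM,\\ b_E&=\alpha_Ee^{-\mu\tau_E}M_{\tau_E}-\tilde\gamma_EE,\\ b_A&=\alpha_AE\frac L{K_L+L}-\beta_AE\frac A{K_A+A}-\tilde\gamma_AA,\end{aligned}$$

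where $A_{\tau_M}$ and $M_{\tau_E}$ are delayed values, the parameters are positive, and $K>1$.

We take independent noises of equal intensity and let $\tau_M<\tau_E$ be functions of the present state, as in Assumption 2.1. To make the drift bounded, we pass each concentration in it through a smooth saturation that is the identity on a chosen positive range. Formula (1.1) gives

$$\kappa_M=\frac{\partial\tau_M}{\partial M}\,\frac{\partial b_M}{\partial A_{\tau_M}}\,(0,0,1),\qquad\kappa_E=\frac{\partial\tau_E}{\partial E}\,\frac{\partial b_E}{\partial M_{\tau_E}}\,(1,0,0).$$

If the delays are constant, or depend only on allolactose, then both coefficients vanish and a most probable transition pathway exists. Within the chosen range, the running cost is
$$\frac12\Big[|u|^2-\tilde\gamma_M-\tilde\gamma_E-\tilde\gamma_A-\frac{\beta_AK_AE}{(K_A+A)^2}\Big],\qquad\dot z=b^z+\varepsilon u .$$
This justifies the form of the functional used in [1].

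If instead $\partial\tau_M/\partial M$ or $\partial\tau_E/\partial E$ is nonzero at some point inside that range, however small it is, then there is no most probable transition pathway.

## 6 Conclusion

Under Assumption 2.1, the coefficients (1.1) decide whether a delay equation with additive noise has a most probable transition pathway. If they vanish, the pathway exists and minimizes the familiar action, with the divergence taken in the present state. If they do not, the action is unbounded below and no continuous path is most probable. A computation with bounded controls, as in [1], would then return a value that depends on the bound and tends to $-\infty$ as the bound is removed. At small noise, the Freidlin–Wentzell path still describes the best tubes of radius $\varepsilon^4\ll\delta\ll\varepsilon$.

We have identified the exact rate $\Gamma$ only for one delay. Multiplicative noise, vanishing delays and the threshold delays of [16] are not covered.

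## References

[1] J. Guo, T. Gao, P. Zhang, J. Han, J. Duan. Deep reinforcement learning in finite-horizon to explore the most probable transition pathway. arXiv:2304.12994.

[2] N. Yildirim, M. Santillán, D. Horike, M. C. Mackey. Dynamics and bistability in a reduced model of the lac operon. *Chaos* 14 (2004).

[3] L. Onsager, S. Machlup. Fluctuations and irreversible processes. *Phys. Rev.* 91 (1953).

[4] D. Dürr, A. Bach. The Onsager–Machlup function as Lagrangian for the most probable path of a diffusion process. *Comm. Math. Phys.* 60 (1978).

[5] T. Fujita, S. Kotani. The Onsager–Machlup function for diffusion processes. *J. Math. Kyoto Univ.* 22 (1982).

[6] L. A. Shepp, O. Zeitouni. A note on conditional exponential moments and Onsager–Machlup functionals. *Ann. Probab.* 20 (1992).

[7] W. Wu, Y. Chao, J. Duan. Onsager–Machlup theory and transition pathways for degenerate stochastic systems with multiplicative noise. arXiv:2611.11270.

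[8] Y. Chao, P. Wei. Onsager–Machlup functionals for McKean–Vlasov SDEs via Euler-type approximation. arXiv:2606.26929.

[9] M. Dashti, K. J. H. Law, A. M. Stuart, J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems* 29 (2013).

[10] H. Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. *Inverse Problems* 39 (2023).

[11] H. Lambley, T. J. Sullivan. An order-theoretic perspective on modes and maximum a posteriori estimation in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 11 (2023).

[12] I. B. Schwartz, L. Billings, T. W. Carr, M. I. Dykman. Noise induced switching and extinction in systems with delay. arXiv:1207.7278.

[13] R. Azencott, B. Geiger, W. Ott. Large deviations for Gaussian diffusions with delay. arXiv:1610.08769.

[14] D. Lipshutz. Exit time asymptotics for small noise stochastic delay differential equations. arXiv:1710.09771.

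[15] F. Hartung, T. Krisztin, H.-O. Walther, J. Wu. Functional differential equations with state-dependent delays: theory and applications. In *Handbook of Differential Equations: Ordinary Differential Equations*, Vol. 3, Elsevier, 2006.

[16] T. Gedeon, A. R. Humphries, M. C. Mackey, H.-O. Walther, Z. Wang. Operon dynamics with state dependent transcription and/or translation delays. *J. Math. Biol.* 84 (2022).

[17] B. Ayanbadejo, I. Klebanov, H. C. Lie, T. J. Sullivan. Γ-convergence of Onsager–Machlup functionals: I. *Inverse Problems* 38 (2022).

[18] J. Kuelbs, W. V. Li, W. Linde. The Gaussian measure of shifted balls. *Probab. Theory Related Fields* 98 (1994).

[19] E. B. Davies, B. Simon. Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.* 59 (1984).

## Appendix A. Proof of Lemma 3.1

**Step 1. The case $e=0$.** Projecting the values of $f$ onto the ball of radius $K$ changes neither side, so assume $|f|\le K$ everywhere. We may also assume that $f$, $k$ and $\zeta$ are smooth. Indeed, mollified drifts give laws that converge in total variation, the probability of an open tube is lower semicontinuous in its center, and the right-hand side converges.

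The process $(Z-\zeta)(\varrho^2s)/\varrho$ has unit noise and drift $\varrho F_s(u)+v(s)$, where
$$F_s(u)=f(\varrho^2s,\zeta(\varrho^2s)+\varrho u)$$
and $v$ depends only on time. Let $\phi_s$ be its density when killed on $\partial D$, and write $\|\cdot\|$ for the norm of $L^2(D)$. Since $\int_D\phi_s\nabla\phi_s=0$, the drift $v$ drops out of the energy identity:

$$\frac12\frac d{ds}\|\phi_s\|^2=-\frac12\|\nabla\phi_s\|^2+\varrho\int_DF_s\cdot\phi_s\nabla\phi_s .$$

For $\phi\in H_0^1(D)$ with $\|\phi\|=1$, write $\phi=\alpha\psi+\xi$ with $\xi\perp\psi$. The spectral gap gives
$$\tfrac12\|\nabla\phi\|^2\ge\lambda+c\|\nabla\xi\|^2.$$
Moreover,
$$\phi\nabla\phi-\psi\nabla\psi=\phi\nabla\xi+\alpha\xi\nabla\psi-\|\xi\|^2\psi\nabla\psi,$$
and this has $L^1$ norm at most $C\|\nabla\xi\|$. Maximizing over $\|\nabla\xi\|$, we obtain
$$\frac d{ds}\log\|\phi_s\|\le-\lambda+\varrho\langle F_s\rangle+CK^2\varrho^2 .$$

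To bound $\|\phi_1\|$, remove the drift $\varrho F$ on $[0,1]$ by Girsanov's theorem. What remains at time $1$ is a shifted standard Gaussian vector. The Cauchy–Schwarz inequality gives $|\int\phi_1l|\le Ce^{K^2\varrho^2/2}\|l\|$ for every $l\in L^2(D)$. Hence $\|\phi_1\|\le Ce^{K^2\varrho^2/2}$.

Finally, $\mathbb P(E)\le C\|\phi_{T/\varrho^2}\|$. Integrate the differential inequality from $1$ to $T/\varrho^2$. The omitted term $\varrho\int_0^1\langle F_s\rangle ds$ is $O(K\varrho)$. This proves the lemma for $e=0$.

**Step 2. Adding $e$.** Let $\mathbb P_0$ be the law with $e=0$, and write the bound of Step 1 as $\mathbb P_0(E)\le e^{-L}$. We may assume $L>0$. Put $N=\int_0^Te\cdot dB$ under $\mathbb P_0$, and $V=\int_0^T|e|^2dt$. On $E$ we have $V\le\eta^2$, where $\eta=K_0\varrho\sqrt T$. For $q>1$, Hölder's inequality gives

$$\mathbb P(E)=\mathbb E_0\Big[\big(e^{qN-q^2V/2}\big)^{1/q}e^{(q-1)V/2}\mathbf 1_E\Big]\le\exp\Big(-L+\frac Lq+\frac{q\eta^2}2\Big).$$

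The choice $q=\sqrt{2L}/\eta$ gives $\log\mathbb P(E)\le-L+\eta\sqrt{2L}$. If this $q$ is at most $1$, the same bound is trivial. Since $L\le\lambda T/\varrho^2+CK/\varrho$, we have $\eta\sqrt{2L}\le C(1+K^2)$. ∎

## Appendix B. Proof of Lemma 3.2

**Step 1. The ground state process.** Define a probability measure by
$$d\mathbb Q=e^{\lambda T/\varrho^2}\frac{\psi(Y(T))}{\psi(0)}\mathbf 1_{\{\|W\|_T<\varrho\}}\,d\mathbb P .$$
Under $\mathbb Q$,
$$dW=\varrho^{-1}\nabla\log\psi(Y)\,dt+d\tilde W,$$
where $\tilde W$ is a Brownian motion. The process $Y$ is Markov. Its semigroup $P_t$ is symmetric with respect to $\pi=\psi^2du$ and has spectral gap $\gamma/\varrho^2$.

The Dirichlet heat kernel of the ball at time $1$ is at most $C\psi(u)\psi(u')$ [19]. Consequently, from any starting point, the law of $Y$ after a time at least $\varrho^2$ is bounded by $C\pi$.

By (3.3), $d\mathbb P_\varrho/d\mathbb Q\le\psi(0)/\psi(Y(T))$, and this is bounded in $L^2(\mathbb Q)$. So $\mathbb E_\varrho|\Xi|\le C\|\Xi\|_{L^2(\mathbb Q)}$ for every random variable $\Xi$. It suffices to prove both estimates in $L^2(\mathbb Q)$.

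**Step 2. Proof of (i).** The integral against $\tilde W$ has norm at most $\eta\sqrt T$. What remains is
$$\frac1\varrho\int_0^T\Phi_t(Y(t))\,dt,\qquad\Phi_t=F_t\cdot\nabla\log\psi-\langle F_t\rangle .$$
The function $\Phi_t$ has $\pi$-mean zero. Its $L^2(\pi)$ norm is at most $C\eta$, since $\int_D|\nabla\psi|^2=2\lambda$.

Up to time $\varrho^2$, the density of $\mathbb Q$ is at most $e^\lambda$. The formula for relative entropy therefore gives
$$\mathbb E_{\mathbb Q}\int_0^{\varrho^2}\varrho^{-2}|\nabla\log\psi(Y)|^2dt\le2\lambda.$$
So the interval $[0,\varrho^2]$ contributes at most $C\eta\varrho$.

Now let $\varrho^2\le s\le t\le s+\tau_*/2$, and condition on the past up to time $s-\varrho^2$. This determines both $\Phi_s$ and $\Phi_t$, and the conditional law of $Y(s)$ is at most $C\pi$. Hence
$$\big|\mathbb E_{\mathbb Q}\,\Phi_s(Y(s))\Phi_t(Y(t))\big|\le C\,\mathbb E_{\mathbb Q}\big[\|\Phi_s\|_{L^2(\pi)}\|P_{t-s}\Phi_t\|_{L^2(\pi)}\big]\le C\eta^2e^{-\gamma(t-s)/\varrho^2}.$$
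Divide $[\varrho^2,T]$ into a bounded number of intervals of length at most $\tau_*/2$. On each of them, $\int\Phi_t(Y(t))dt$ has norm at most $C\eta\varrho$. This proves (i).

**Step 3. Proof of (ii).** Each coordinate function $u_l$ has $\pi$-mean zero. By Step 1, $\sup_D|P_tu_l|\le Ce^{-\gamma t/\varrho^2}$. Therefore
$$|\mathbb E_{\mathbb Q}\,Y_l(s)Y_{l'}(s')|\le Ce^{-\gamma|s-s'|/\varrho^2}\qquad\text{for all }s,s'\le T .$$
Expand the square of the integral in (ii). The pairs with $|\Theta(t,u)-\Theta(t',u')|\le r$ give the first term of the bound, and the remaining pairs give the second. ∎
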